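\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\Alt}{\mathrm{Alt}}

\begin{document}
\title{Combinatorial Network Optimization with Drifting Variables: Exact Regret for Bandits with Linear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-armed bandit with linear rewards, each arm earns a weighted sum of unknown random variables and reveals the variables it uses. Gai, Krishnamachari and Jain proved a logarithmic regret bound for this problem when the variables have constant means. We determine the best possible coefficient of the logarithm, and we attain it under a much weaker assumption. The joint distribution of the variables, including their means, may change in every slot, even adversarially, as long as one arm remains the best. If the distributions stay in a closed convex set on which that arm is the unique optimum, our policy achieves the largest Graves--Lai constant in the set, without being told the set. No consistent policy does better, even against i.i.d.\ variables. Randomization is essential: deterministic policies lose an unbounded factor even when the means are constant. We also bound the optimal coefficient through the faces of the action polytope, and apply the bound to matchings in general graphs, shortest paths and spanning trees.
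\end{abstract}

\section{Introduction}\label{sec:intro}

Many network tasks ask for a matching, a path or a tree when the edge weights are random and have to be learned. Gai, Krishnamachari and Jain~\cite{GKJ} modeled them as multi-armed bandits with linear rewards. There are $N$ variables with arbitrary mutual dependence, and each arm combines at most $L$ of them with weights at most $a_{\max}$. Their main theorem bounds the regret of the LLR policy after $n$ slots by
\begin{equation}\label{eq:gkj}
\Big[\frac{4a_{\max}^2L^2(L+1)N\ln n}{\Delta_{\min}^2}+N+\frac{\pi^2}{3}LN\Big]\Delta_{\max},
\end{equation}
where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps to the best arm. They also remark that independence over time can be replaced by constant conditional means.

Later work has followed two separate lines. One attains the exact coefficient of $\ln n$, known as the Graves--Lai constant, but needs i.i.d.\ observations. The other tolerates distributions that change over time, but does not attain the exact coefficient. Such changes are common in networks, where load and interference move many links together without altering which configuration is best.

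In this work we show that both properties can be had at once. We present a policy, Learning by Randomized Betting (LRB), whose regret satisfies
\begin{equation}\label{eq:intro}
\R_n\le\Big(\sup_{\nu\in\cN}C(\nu)+o(1)\Big)\ln n .
\end{equation}
Here $C(\nu)$ is the Graves--Lai constant of the i.i.d.\ problem with joint law $\nu$. The set $\cN$ is any closed convex set of laws with a common unique best arm, and an adversary may pick a new law from it in each slot. The same policy works for every $\cN$, and the coefficient is optimal for every $\cN$. Taking $\cN$ to be a single law, or all laws with a given mean, gives the sharp form of \eqref{eq:gkj} under each of the two assumptions of~\cite{GKJ}. To our knowledge, \eqref{eq:intro} is new even for the classic bandit.

We also show that $C(\nu)\le 2a_{\max}^2(N+r\ell)/\Delta_{\min}$, where $r\le N$ and $\ell\le L$ describe the faces and edges of the action polytope. For perfect matchings in a graph $(V,E)$ this is $2(|E|+|V|^2)/\Delta_{\min}$. The general bound of~\cite{KWAS} has order $|E||V|/\Delta_{\min}$.

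The improvement is statistical. Unlike LLR, our policy has storage and computation that grow with the number of arms, and its lower-order term is not explicit. An explicit bound for every $n$ is recovered by using an existing policy as a fallback.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:formulation} states the model. Section~\ref{sec:policy} shows why deterministic policies fall short and describes LRB. Section~\ref{sec:regret} proves the main theorem, and Section~\ref{sec:apps} evaluates it on network problems. Section~\ref{sec:fallback} treats the fallback and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Lai and Robbins~\cite{LR} found the optimal coefficient of $\ln n$ for parametric independent arms. Honda and Takemura~\cite{HT} attained it for arbitrary bounded rewards. Graves and Lai~\cite{GL} extended the lower bound to arms that share information.

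For linear rewards with binary arms, Kveton \emph{et al.}~\cite{KWAS} reduced \eqref{eq:gkj} to $534NL\ln n/\Delta_{\min}+O(NL)$, and showed that this order is tight on disjoint paths. The factor $L$ disappears for matroids~\cite{matroid}. It can also be reduced when the variables are independent~\cite{CTPL} or weakly correlated~\cite{DP,PPV,Zhou}. All of these bounds assume constant means.

The Graves--Lai constant has been attained for various structured models~\cite{OSSB,DSK,VPG,DM}, and in polynomial time for several combinatorial problems with independent Gaussian variables~\cite{CCG}. These policies assume i.i.d.\ observations. They are the closest predecessors of ours, and we take from them the pattern of exploring until a test certifies the best arm. Degenne \emph{et al.}~\cite{DSK} already steer exploration by online learning, and Van Parys and Golrezaei~\cite{VPG} already derive their test by convex duality.

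Changing distributions with a fixed best arm were studied in~\cite{AFM,WL}. For the classic bandit in this setting, Zimmert and Seldin~\cite{ZS} obtain the coefficient $\sum_i1/\Delta_i+O(N)$. Zimmert \emph{et al.}~\cite{ZLW} obtain $O(NL/\Delta_{\min})$ for binary arms, and \cite{CH,HCV} are recent continuations of that work. For linear bandits, Lee \emph{et al.}~\cite{Lee} combine robustness with instance optimality up to a further logarithmic factor. These policies also handle a changing best arm, which ours does not, but their bounds do not reach the exact coefficient.

Our proofs borrow three further ideas. The first is testing by betting, with its duality between growth rate and divergence~\cite{GHK}. The second is Blackwell's approachability~\cite{Blackwell}, implemented through no-regret learning~\cite{ABH}; adapting to an unknown restriction on the adversary is called opportunistic approachability in~\cite{BMS}. The third is the eigenvalue count behind sub-isotropic rounding~\cite{BG,Bansal}, which we use in Section~\ref{sec:apps}.

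\section{Problem Formulation}\label{sec:formulation}

In slot $t$ the variables form a vector $X(t)\in[0,1]^N$. The arms form a known finite set $\F\subset\mathbb R_+^N$ with $|\F|\ge2$. Playing arm $a$ earns $a^TX(t)$ and reveals $X_i(t)$ for each $i\in\A_a=\{i:a_i\neq0\}$. Let $L=\max_a|\A_a|$, and let $a_{\max}$ be the largest entry of any arm. Rescaling the arms rescales gaps and regret alike, so the policy and the proofs take $a_{\max}=1$.

We fix a metric for weak convergence of laws on $[0,1]^N$; this space of laws is compact. A law $\nu$ has mean $\theta(\nu)$ and marginal $\nu^c$ on $\A_c$. We write $D_c(\nu,\xi)=\mathrm{KL}(\nu^c\|\xi^c)$.

Let $\cH_t$ be the history through slot $t$. It contains the variables, the policy's random draws and any hidden state. The draws made in slot $t$ are independent of $(\cH_{t-1},X(t))$. Thus the environment may react to everything except the current draws. Define
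\begin{align*}
\nu_t&=\mathrm{Law}(X(t)\mid\cH_{t-1}),\\
\nu_{t,k}&=\frac1k\sum_{s=1}^k\mathrm{Law}(X(t+s)\mid\cH_t).
\end{align*}

\begin{definition}\label{def:type}
Let $\cN$ be a nonempty closed set of laws that all have the same unique optimal arm $a^*$, and let $\eta_k\to0$. An environment has \emph{type} $(\cN,\eta)$ if, almost surely under the policy in use,
\begin{enumerate}
\item[(i)] $a^*$ is an optimal arm for $\nu_t$, for all $t\ge1$;
\item[(ii)] $\nu_{t,k}$ is within distance $\eta_k$ of $\cN$, for all $t\ge0$, $k\ge1$.
\end{enumerate}
\end{definition}

Condition (ii) then also holds at finite stopping times $t$. The definition covers the following cases.
\begin{itemize}
\item The variables are i.i.d.\ over time with law $\nu$. Take $\cN=\{\nu\}$.
\item The conditional mean is a constant $\theta$, as in~\cite[Remark~3]{GKJ} with conditioning on the whole past. Take all laws with mean $\theta$.
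\item An adversary chooses each $\nu_t$ from a closed convex set $\cN$, such as all laws in which $a^*$ leads by at least $\Delta>0$. Then $\eta_k=0$.
\item The law is selected by an irreducible finite Markov chain whose states all favor $a^*$. Take the stationary mixture as the only member of $\cN$.
\end{itemize}

The gap of arm $c$ is $\Delta_c(\nu)=(a^*-c)^T\theta(\nu)$, and $\Delta_{\min}(\nu)=\min_{c\ne a^*}\Delta_c(\nu)$. If $a(t)$ is the arm played, we call $\Delta_{a(t)}(\nu_t)\in[0,L]$ the \emph{loss} of slot $t$. The regret is
\[
\R_n=\E\sum_{t=1}^n(a^*-a(t))^TX(t)=\E\sum_{t=1}^n\Delta_{a(t)}(\nu_t).
\]
For constant means this is the regret of~\cite{GKJ}. A policy is \emph{consistent} if $\R_n=o(n^\alpha)$ for all $\alpha>0$ in every i.i.d.\ environment.

For $\nu$ with unique optimal arm $a^*$, let $\Alt(\nu)$ contain the laws $\xi$ with $\xi^{a^*}=\nu^{a^*}$ for which $a^*$ is not optimal. The Graves--Lai constant $C(\nu)$ is the infimum of $\sum_{c\ne a^*}\mu_c\Delta_c(\nu)$ over all $\mu\ge0$ with
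\begin{equation}\label{eq:gl}
\sum_{c\ne a^*}\mu_cD_c(\nu,\xi)\ge1\quad\text{for all }\xi\in\Alt(\nu),
\end{equation}
where $0\cdot\infty=0$. Put $C(\cN)=\sup_{\nu\in\cN}C(\nu)$. This is finite by Theorem~\ref{th:face} below, because the gaps are bounded away from zero on $\cN$.

\section{Policy Design}\label{sec:policy}

\subsection{A Naive Approach}

The benchmark is the following known bound. We include its standard proof because we reuse the argument.

\begin{theorem}[\cite{LR,GL}]\label{th:lower}
In the i.i.d.\ environment with law $\nu$ and a unique optimal arm, every consistent policy has $\liminf_n\R_n/\ln n\ge C(\nu)$.
\end{theorem}

\begin{IEEEproof}
Let $T_c(n)$ count the plays of $c$, and fix $\xi\in\Alt(\nu)$. The event $\{T_{a^*}(n)\ge n/2\}$ has probability $1-o(1)$ under $\nu$. Under $\xi$ its probability is $o(n^{\alpha-1})$ for every $\alpha>0$. The chain rule and data processing for the divergence between the observed histories give
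\begin{equation}\label{eq:change}
\sum_{c\ne a^*}\E_\nu[T_c(n)]\,D_c(\nu,\xi)\ge(1-o(1))\ln n .
\end{equation}
If the lower limit is finite, take a subsequence attaining it along which $\E_\nu T_c(n)/\ln n\to\mu_c$ for all $c\ne a^*$. For every $\epsilon>0$ the vector $(\mu_c+\epsilon)_c$ satisfies \eqref{eq:gl}. Let $\epsilon\to0$.
\end{IEEEproof}

The obvious way to meet this bound is to estimate $\nu$, solve for $\mu$, and play each arm about $\mu_c\ln n$ times on a deterministic schedule. Once dependence over time is allowed, no deterministic rule can succeed.

\begin{theorem}\label{th:det}
Let $\F=\{a,b\}$ with $a=(1,1,0)$ and $b=(0,1,1)$, and let $0<\Delta\le1/8$. There is a law $\nu$ with $C(\nu)\le1$ and the following property. If a deterministic policy has regret $o(n^\alpha)$ for all $\alpha>0$ whenever the conditional means are constant, then for i.i.d.\ variables with law $\nu$ it has $\liminf_n\R_n/\ln n\ge1/(16\Delta)$.
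\end{theorem}

\begin{IEEEproof}
Under $\nu$, let $X_1=\frac12+\Delta$. Let $X_2$ take the values $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$, and let $X_3=\mathbf 1\{X_2=\frac12\}$. Arm $b$ has gap $\Delta$.

Any $\xi\in\Alt(\nu)$ preserves the law of $X_2$ and raises $\E X_3$ by more than $\Delta$. It therefore gives probability more than $\Delta$ to the $\nu$-null event $X_3\ne\mathbf 1\{X_2=\frac12\}$. Hence $D_b(\nu,\xi)\ge-\ln(1-\Delta)\ge\Delta$, and $C(\nu)\le1$.

The next arm of a deterministic policy is a function of the past variables, so the following environment is well defined. If the next arm is $a$, draw $(X_1,X_2)$ as under $\nu$ and set $X_3=\frac12+2\Delta$. If it is $b$, use $\nu$ with the probabilities of $X_2$ changed to $\frac14-\Delta,\frac12+2\Delta,\frac14-\Delta$. In both cases the conditional mean is $(\frac12+\Delta,\frac12,\frac12+2\Delta)$, so $b$ is optimal.

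A play of $a$ contributes no divergence between the two environments. A play of $b$ contributes $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. The argument for \eqref{eq:change} gives $16\Delta^2\,\E_\nu T_b(n)\ge(1-o(1))\ln n$.
\end{IEEEproof}

\subsection{A New Policy}

LRB does not estimate a distribution. For each ordered pair of arms it keeps a score $W_{ab}$, the logarithm of the wealth gained by betting that $a$ is better than $b$. Let
\[
\cK_{ab}=\{\xi:(b-a)^T\theta(\xi)\ge0\}.
\]
This set is compact and convex, and it contains the point mass at zero.

\begin{definition}
A \emph{plan} $\sigma$ for arm $a$ consists of a rational probability vector $q$ on $\F$ and functions $f_{bc}$, for $b\ne a$ and $c\in\F$. Each $f_{bc}$ is a polynomial with rational coefficients in the variables indexed by $\A_c$. For every $b\ne a$ we require
\begin{equation}\label{eq:valid}
\sum_cq_c\int e^{f_{bc}}\,d\xi\le1\quad\text{for all }\xi\in\cK_{ab}.
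\end{equation}
\end{definition}

To \emph{use} the plan in slot $t$ is to draw $c$ from $q$, play it, and add $f_{bc}(X(t))$ to $W_{ab}$ for every $b\ne a$. There are countably many plans for each arm, and we fix an enumeration of them. It starts with the \emph{idle plan}, which has $q_a=1$ and $f=0$.

The policy is shown in Algorithm~\ref{alg:lrb}. It uses
\[
\beta_t=\ln\big(|\F|\,t\ln^2(et)\big),\qquad m_j=\lceil\ln(j+2)\rceil .
\]
Arm $a$ is \emph{certified} at slot $t$ if $W_{ab}\ge\beta_t$ for all $b\ne a$.

\begin{algorithm}[ht]
\caption{Learning by Randomized Betting (LRB)}\label{alg:lrb}
\begin{algorithmic}[1]
\State $W\gets0$; $j\gets1$; let the leader $\hat a$ be any arm;
\Loop \Comment{$t$ is the next slot}
\If{some arm is certified} play one such arm;
\ElsIf{$j>\ln^2t$} play $\hat a$; \label{line:wait}
\Else \Comment{stage $j$, with $m=m_j$}
\State \emph{Pilot:} play $j$ independent uniform arms;
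\State $\hat a\gets$ arm with largest total reward in this pilot;
\For{$\gamma=\frac1m,\frac2m,\dots,m$}
\State Run a trial at price $\gamma$;
\State Exit the for loop if this trial raised every $W_{\hat ab}$ by at least $j^2/m$;
\EndFor
\State $j\gets j+1$;
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

A \emph{trial} in stage $j$ has $j$ blocks of $j$ slots each. The available plans are those among the first $m$ plans for $\hat a$ that satisfy $|f_{bc}|\le m$ on $[0,1]^N$ for all $b,c$. Two standard learners, recalled in Lemma~\ref{lem:tools}, work on different time scales.
\begin{itemize}
\item Before each block, Hedge selects a probability vector $y$ on the arms $b\ne\hat a$. Its penalty for $b$ is the increase of $W_{\hat ab}$ during the block. Hedge is restarted in each trial.
\item In each slot, Exp3 selects an available plan to use. If arm $c$ is played, Exp3 receives the payoff
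\[
\gamma\sum_{b\ne\hat a}y_bf_{bc}(X(t))+c^TX(t).
\]
Exp3 is restarted in each block.
\end{itemize}

The price $\gamma$ is the amount of reward that the policy will give up for one unit of score. Hedge directs the effort toward the scores that are lagging. Since $y$ is fixed within a block, the performance of each plan depends on that block only through its average law. This is what allows the distribution to drift.

\section{Analysis of Regret}\label{sec:regret}

\begin{theorem}\label{th:main}
LRB is consistent. Moreover, for every type $(\cN,\eta)$ and every $\epsilon>0$ there is a finite $K=K(\F,\cN,\eta,\epsilon)$ such that, in every environment of that type and for all $n$,
\begin{equation}\label{eq:main}
\R_n\le\big(C(\cN)+\epsilon\big)\ln n+K .
\end{equation}
\end{theorem}

Throughout this section $\Gamma=C(\cN)+\epsilon$. Implied constants, and the meaning of ``large $j$'', depend only on $(\F,\cN,\eta,\epsilon)$. We rely on the following known results.

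\begin{lemma}\label{lem:tools}
In (a)--(c), all values lie in a fixed interval of length $B$.

(a) (Azuma--Hoeffding~\cite{CBL}.) A sum of $k$ adapted variables falls below the sum of their conditional means by $x$ or more with probability at most $e^{-2x^2/(kB^2)}$.

(b) (Hedge~\cite[Thm.~2.2]{CBL}.) For any penalty vectors $Z_1,\dots,Z_k$ on $M$ options, Hedge tuned to $k,M,B$ ensures
\[
\sum_iy_i^TZ_i\le\min_b\sum_iZ_{i,b}+B\sqrt{(k/2)\ln M}.
\]

(c) (Exp3~\cite[Thm.~3.1]{BCB}.) Consider $k$ rounds and $M$ options, with payoffs that may depend on the past but not on the current draw. The expected total payoff of Exp3, tuned to $k,M,B$, is at least that of any fixed option minus $B\sqrt{2kM\ln M}$.

(d) (Donsker--Varadhan~\cite{DE}.) For laws on a compact metric space, $\mathrm{KL}(\nu\|\xi)$ is the supremum of $\int f\,d\nu+1-\int e^f\,d\xi$ over continuous $f$. In particular, it is lower semicontinuous.
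\end{lemma}

For a plan $\sigma$ for $a^*$, define its growth rates and its cost by
\[
g_b(\sigma,\nu)=\sum_cq_c\!\int\! f_{bc}\,d\nu,\qquad
\Delta(\sigma,\nu)=\sum_cq_c\Delta_c(\nu).
\]
Both are affine and continuous in $\nu$. We first show that finitely many plans suffice to buy score at any price above $C(\cN)$.

\begin{lemma}\label{lem:plans}
There are $\rho>0$, a neighborhood $O$ of $\cN$ and a finite set $\Sigma$ of plans for $a^*$ such that
\[
\max_{\sigma\in\Sigma}\min_{b\ne a^*}\big[\Gamma g_b(\sigma,\nu)-\Delta(\sigma,\nu)\big]\ge\rho\quad\text{for all }\nu\in O .
\]
\end{lemma}

\begin{IEEEproof}
By continuity and compactness, it suffices to find for each $\nu\in\cN$ one plan that makes the minimum positive. Choose positive rationals $(\mu_c)_{c\ne a^*}$ that satisfy \eqref{eq:gl} and have $\sum_c\mu_c\Delta_c(\nu)=\kappa\Gamma$ with $\kappa<1$.

\emph{Step 1: ties.} We claim that the inequality in \eqref{eq:gl} holds for every $b\ne a^*$ and every $\xi\in\cK_{a^*b}$ with $\xi^{a^*}=\nu^{a^*}$.

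Suppose first that $\theta_i(\xi)<1$ for some $i\in\A_b\setminus\A_{a^*}$. Let $\xi'$ be obtained from $\xi$ by setting $X_i=1$. For $0<s<1$, the law $\xi_s=(1-s)\xi+s\xi'$ lies in $\Alt(\nu)$, and $D_c(\nu,\xi_s)\le D_c(\nu,\xi)-\ln(1-s)$. Letting $s\to0$ gives the claim.

Otherwise, $X_i=1$ almost surely under $\xi$ for all $i\in\A_b\setminus\A_{a^*}$. Arm $b$ is worse than $a^*$ under $\nu$ but not under $\xi$, so one of these $i$ has $\theta_i(\nu)<1$. Then $D_b(\nu,\xi)=\infty$, and the claim follows from $\mu_b>0$.

\emph{Step 2: free plays of $a^*$.} Give $a^*$ a positive integer weight $\mu_{a^*}$, and consider
\[
\Big\{\xi\in\bigcup_{b\ne a^*}\cK_{a^*b}:\ \sum_{c\in\F}\mu_cD_c(\nu,\xi)\le\kappa\Big\}.
\]
These sets are compact by Lemma~\ref{lem:tools}(d), and they decrease as $\mu_{a^*}$ grows. A law in all of them would have $\xi^{a^*}=\nu^{a^*}$, contradicting Step~1. So one of them is empty. Fix that $\mu_{a^*}$ and normalize $\mu$ to a probability vector $q$. For each $b\ne a^*$,
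\[
\min_{\xi\in\cK_{a^*b}}\sum_cq_cD_c(\nu,\xi)>\frac{\kappa}{\sum_c\mu_c}=\frac1\Gamma\sum_cq_c\Delta_c(\nu)=:v .
\]

\emph{Step 3: duality.} Fix $b$. For continuous functions $f_c$ of the variables in $\A_c$, the expression
\[
\sum_cq_c\Big(\int f_c\,d\nu+1-\int e^{f_c}\,d\xi\Big)
\]
is concave and continuous in $(f_c)$. It is affine and continuous in $\xi$, which ranges over the compact convex set $\cK_{a^*b}$. By Lemma~\ref{lem:tools}(d) and Sion's minimax theorem~\cite{Sion}, some $(f_c)$ satisfies $\sum_cq_c\int f_c\,d\nu+1-H>v$, where
\[
H=\max_{\xi\in\cK_{a^*b}}\sum_cq_c\int e^{f_c}\,d\xi .
\]
The functions $f_c-\ln H$ satisfy \eqref{eq:valid}. Their growth rate exceeds $v$, since $-\ln H\ge1-H$. Approximating them uniformly from below by rational polynomials preserves both properties, and gives the required $f_{bc}$.
\end{IEEEproof}

The next lemma bounds the regret incurred outside the stages.

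\begin{lemma}\label{lem:outside}
The pilot of stage $j$ selects a suboptimal leader with probability $O(e^{-c_0j})$, for some $c_0>0$. Plays of certified arms have total expected loss at most $2L$. Plays in line~\ref{line:wait} have total expected loss $O(1)$.
\end{lemma}

\begin{IEEEproof}
Choose $k$ and $\delta>0$ so that $\Delta_b\ge\delta$ for every $b\ne a^*$ and every law within distance $\eta_k$ of $\cN$. Consider the reward collected by $a^*$ minus that collected by $b$ in pilot slots $t+1,\dots,t+k$. It lies in $[-kL,kL]$, and its mean given $\cH_t$ is $k\Delta_b(\nu_{t,k})/|\F|\ge k\delta/|\F|$. Apply Lemma~\ref{lem:tools}(a) to $\lfloor j/k\rfloor$ such windows. The remaining slots contribute at most $kL$, and a union bound over $b$ gives the first claim.

For $a\ne a^*$, condition (i) says that $\nu_t\in\cK_{aa^*}$ in every slot. The plan and the arm are drawn independently of $X(t)$ given the past. By \eqref{eq:valid}, $\exp(W_{aa^*})$ is therefore a supermartingale starting at one. Markov's inequality shows that some $a\ne a^*$ is certified at slot $t$ with probability at most $|\F|e^{-\beta_t}=1/(t\ln^2(et))$. These probabilities sum to at most $2$.

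Finally, line~\ref{line:wait} plays the leader of stage $j$ only while $t<e^{\sqrt{j+1}}$, and $\sum_je^{\sqrt{j+1}-c_0j}<\infty$.
\end{IEEEproof}

Scores change only during stages, and $\beta_t\to\infty$, so every stage eventually takes place. Let $w_j$ be the smallest increase, over $b\ne a^*$, of $W_{a^*b}$ during stage $j$. Call the stage \emph{successful} if $w_j\ge j^2/(2m_j)$ and its total loss is at most $(\Gamma+\epsilon)w_j$.

\begin{lemma}\label{lem:stage}
For large $j$, stage $j$ is successful with probability at least $1-e^{-\sqrt j}$.
\end{lemma}

\begin{IEEEproof}
Write $m=m_j$. Take $j$ so large that $m\ge\Gamma$, all plans in $\Sigma$ are available when $\hat a=a^*$, and $\nu_{t,j}\in O$ for all $t$.

Consider a trial with leader $a^*$ and price $\gamma$. For block $k$, let $Z_{k,b}$ be the increase of $W_{a^*b}$, let $y_k$ be the Hedge vector, and let $\lambda_k$ be the loss. The Exp3 payoffs lie in an interval of length $B=2m^2+L$. To define the payoffs of all plans in a slot, draw one arm for each plan independently.

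Suppose that block $k$ begins after slot $t$. Apply Lemma~\ref{lem:tools}(c) given $\cH_t$, and subtract the expected reward of $a^*$ from both sides. This gives
\begin{multline*}
\E[\gamma y_k^TZ_k-\lambda_k\mid\cH_t]\ge-B\sqrt{2jm\ln m}\\
+j\max_\sigma\big[\gamma y_k^Tg(\sigma,\nu_{t,j})-\Delta(\sigma,\nu_{t,j})\big].
\end{multline*}
The maximum is nonnegative because of the idle plan. If $\gamma\ge\Gamma$, it is at least $\rho$. Indeed, the plan given by Lemma~\ref{lem:plans} has nonnegative cost by (i), so its growth rates are positive and raising the price only helps.

Each $\gamma y_k^TZ_k-\lambda_k$ lies in an interval of length $Bj$. Sum over the $j$ blocks, using Lemma~\ref{lem:tools}(a) with $x=Bj^{7/4}$. Then apply Lemma~\ref{lem:tools}(b), with penalties in $[-mj,mj]$. Put $z=\min_b\sum_kZ_{k,b}$ and $\lambda=\sum_k\lambda_k$. With conditional probability at least $1-e^{-2\sqrt j}$,
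\begin{equation}\label{eq:trial}
\gamma z-\lambda\ge\rho j^2\,\mathbf 1\{\gamma\ge\Gamma\}-e_j,\qquad e_j=O(m^3j^{7/4}).
\end{equation}

A stage has at most $m^2$ trials. By Lemma~\ref{lem:outside}, for large $j$ the following holds with probability at least $1-e^{-\sqrt j}$: the leader is $a^*$, and \eqref{eq:trial} holds in every trial that is run. We work on this event.

At the first price $\gamma\ge\Gamma$, \eqref{eq:trial} gives $z\ge(\rho j^2-e_j)/(\Gamma+1)\ge j^2/m$ for large $j$. So the stage ends with a trial that has $z\ge j^2/m$, and all prices used are at most $\Gamma+1/m$.

Since $\lambda\ge0$ and $\gamma\ge1/m$, every trial has $z+me_j\ge0$. Hence every trial has
\[
\lambda\le(\Gamma+1/m)(z+me_j)+e_j .
\]
Now $w_j$ is at least the sum of the values $z$, so $w_j\ge j^2/m-m^3e_j$. Including the pilot, the loss of the stage is at most
\[
Lj+(\Gamma+1/m)(w_j+m^3e_j)+m^2e_j .
\]
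Both requirements follow, because $Lj$ and $m^3e_j$ are $o(j^2/m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The first $j$ stages occupy at most
\[
\Lambda_j=\sum_{i\le j}(i+m_i^2i^2)
\]
slots, and $m_j\Lambda_j=O(j^4)$. Let $J$ be the last unsuccessful stage, with $J=0$ if there is none. Lemma~\ref{lem:stage} gives $\E J^4=O(1)$. The first $J$ stages have loss at most $L\Lambda_J$, and they lower each score by at most $m_J\Lambda_J$.

Let $k$ be the last stage started by slot $n$, and suppose $k>J$. Arm $a^*$ was not certified when stage $k$ started. Therefore
\[
\sum_{J<i<k}w_i\le Y:=\beta_n+m_J\Lambda_J .
\]
The stages strictly between $J$ and $k$ thus have loss at most $(\Gamma+\epsilon)Y$.

It also follows that $\sum_{i<k}i^2/(2m_i)\le Y+J^3$. The length of stage $k$ is at most $k+m_k^2k^2$, which is of smaller order than this sum as $k\to\infty$. So the loss of stage $k$ is at most $\epsilon(Y+J^3)+O(1)$.

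Whether or not $k>J$, the total loss of the stages is therefore at most $(\Gamma+2\epsilon)\beta_n+O(J^4+1)$. Taking expectations and adding Lemma~\ref{lem:outside},
\[
\R_n\le(C(\cN)+3\epsilon)\beta_n+O(1).
\]
Since $\beta_n/\ln n\to1$ and $\epsilon$ is arbitrary, \eqref{eq:main} follows.

It remains to check consistency when an i.i.d.\ environment has several optimal arms. Let $a^*$ be one of them. The proof of Lemma~\ref{lem:outside} applies to the strictly suboptimal arms, so the regret outside the stages is $O(1)$. At most $\ln^2n$ stages start by slot $n$, and they occupy $O(\ln^8n)$ slots.
\end{IEEEproof}

\begin{remark}
For every $\nu\in\cN$, the i.i.d.\ environment with law $\nu$ has type $(\cN,\eta)$. By Theorem~\ref{th:lower}, no consistent policy can satisfy \eqref{eq:main} with a number smaller than $C(\cN)$ in its place, for any $\F$ or $\cN$.
\end{remark}

\begin{remark}
In the classic bandit, Pinsker's inequality shows that $\mu_c=1/(2\Delta_c(\nu)^2)$ satisfies \eqref{eq:gl}. Suppose that each suboptimal arm $c$ trails by at least $\Delta_c$ in every slot, and that the means are otherwise arbitrary. Then LRB has coefficient at most $\sum_c1/(2\Delta_c)$, which halves the leading sum in~\cite{ZS}. On i.i.d.\ rewards the same policy has the exact instance-dependent coefficient.
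\end{remark}

\begin{remark}\label{rem:cost}
The proofs here and in Section~\ref{sec:apps} also hold for variables in $[-1,0]$, with $0$ as the upper endpoint in Step~1. This covers cost minimization.
\end{remark}

\section{Applications}\label{sec:apps}

To apply Theorem~\ref{th:main} we need to know how large $C(\nu)$ can be. Let $P$ be the convex hull of $\F$. For a face $F$ of $P$, let $s(F)$ be the number of coordinates that are not constant on $F$. Define
\[
r=1+\max_{\dim F\ge1}\big(s(F)-\dim F\big),\qquad
\ell=\max|\A_b\setminus\A_a|,
\]
where the second maximum is over adjacent vertices $a,b$. Clearly $r\le N$ and $\ell\le L$.

\begin{theorem}\label{th:face}
For every law $\nu$ with a unique optimal arm,
\[
C(\nu)\le\frac{2a_{\max}^2(N+r\ell)}{\Delta_{\min}(\nu)} .
\]
\end{theorem}

\begin{IEEEproof}
We omit the argument $\nu$ from gaps and means, and put $G=4(N+r\ell)/\Delta_{\min}$.

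\emph{Step 1: the dual problem.} Consider pairs $(b,\delta)$ in which $b$ is a vertex adjacent to $a^*$, the vector $\delta\in[0,1]^N$ is supported on $\A_b\setminus\A_{a^*}$, and $b^T\delta\ge\Delta_b$. These pairs form a compact set. Let $h_c(\delta)=\max_{i\in\A_c}\delta_i^2$, with value zero if $\A_c$ is empty.

For $\xi\in\Alt(\nu)$, some neighbor $b$ of $a^*$ is better than $a^*$. The positive part of $\theta(\xi)-\theta$ on $\A_b\setminus\A_{a^*}$ then gives such a pair. By Pinsker's inequality, $D_c(\nu,\xi)\ge2h_c(\delta)$. If there are no pairs, then $C(\nu)=0$.

We will show that for every random pair, some $c\ne a^*$ has $\E h_c\ge\Delta_c/G$. The minimax theorem then gives $\mu\ge0$ with $\sum_c\mu_c\Delta_c=G$ and $\sum_c\mu_ch_c\ge1$ for all pairs. The vector $\mu/2$ satisfies \eqref{eq:gl}, which proves the theorem.

Let $\mathcal T$ be the cone generated by the vectors $c-a^*$, and let $d(x)=-\theta^Tx$. If $x=\sum_c\lambda_c(c-a^*)$ with $\lambda\ge0$, then $d(x)=\sum_c\lambda_c\Delta_c$ and $\max_ix_i\delta_i^2\le\sum_c\lambda_ch_c(\delta)$. So it suffices to find a nonzero $x\in\mathcal T$ with
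\begin{equation}\label{eq:goal}
\E\max_ix_i\delta_i^2\ge d(x)/G .
\end{equation}

\emph{Step 2: an auxiliary maximization.} Put $p=\E(b-a^*)$, $u_i=\E[b_i\delta_i]$ and $U=\sum_iu_i$. Then $U\ge d(p)\ge\Delta_{\min}$. From now on, sums run over $I=\{i:u_i>0\}$. For $i\in I$ we have $a_i^*=0$ and $p_i>0$. Set
\[
\tau_i=\min\Big\{1,\frac{2ru_i}U\Big\},\quad
\zeta=\frac U{2(N+r\ell)},\quad
\alpha_i=\frac{\zeta}{\sqrt{p_i\tau_i}} .
\]
The matrix $Q_{ik}=\alpha_i\alpha_k\E[b_ib_k]$ is positive semidefinite, and $0<Q_{ii}\le\zeta^2/\tau_i$.

For $x\in\mathcal T$ write $y_i=\tau_ix_i/p_i\ge0$. Maximize
\[
\phi(x)=2\zeta\sum_i\frac{u_iy_i}{\tau_i}-y^TQy-2\sum_iQ_{ii}y_i(1-y_i)
\]
over the $x\in\mathcal T$ that have $d(x)\le U$, $y\le1$, and $y_i=1$ whenever $\tau_i=1$. This set is compact. It contains $p$, at which $y=\tau$.

Each $b$ has at most $\ell$ nonzero coordinates in $I$. By Cauchy--Schwarz, $\tau^TQ\tau\le\ell\zeta^2\sum_i\tau_i\le2r\ell\zeta^2$. A maximizer $x$ therefore satisfies
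\begin{equation}\label{eq:phi}
\phi(x)\ge\phi(p)\ge2\zeta U-2\zeta^2(N+r\ell)=\zeta U .
\end{equation}

\emph{Step 3: few coordinates are fractional.} Let $S=\{i\in I:0<y_i<1\}$ at the maximizer, and suppose that $S$ is nonempty. The smallest face of $\mathcal T$ containing $x$ is the cone at $a^*$ of a face $F$ of $P$. Every coordinate in $S$ is nonconstant on $F$. By the definition of $r$, the directions of $F$ that are supported on $S$ and preserve $d$ form a space of dimension at least $|S|-r$.

The point $x$ can move both ways along each of these directions. Second-order optimality gives $v^TQv\ge2\sum_iQ_{ii}v_i^2$ for the corresponding changes $v$ of $y$. Thus the matrix $(Q_{ik}/\sqrt{Q_{ii}Q_{kk}})_{i,k\in S}$ has at least $|S|-r$ eigenvalues that are at least $2$. It is positive semidefinite with trace $|S|$, so $|S|\le2r$.

\emph{Step 4: conclusion.} Use $\|z\|_\infty^2\ge2w^Tz-\|w\|_1^2$ with $z_i=\sqrt{x_i}\,\delta_i$ and $w_i=\alpha_ib_iy_i$. Taking expectations,
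\[
\E\max_ix_i\delta_i^2\ge2\zeta\sum_i\frac{u_iy_i^{3/2}}{\tau_i}-y^TQy .
\]
Outside $S$ we have $y_i^{3/2}=y_i$. On $S$ we have $y_i^{3/2}\ge y_i-\frac14$ and $\tau_i<1$, so $u_i/\tau_i=U/(2r)$. By $|S|\le2r$ and \eqref{eq:phi}, the right side is at least
\[
\phi(x)-\frac{\zeta U}2\ge\frac{U^2}{4(N+r\ell)}\ge\frac UG\ge\frac{d(x)}G .
\]
Since $U/G>0$, the vector $x$ is nonzero, and \eqref{eq:goal} holds.
\end{IEEEproof}

In the examples below, the edge weights may be arbitrarily dependent and may drift. We assume only that one solution leads by at least $\Delta$ in conditional mean in every slot. Theorems~\ref{th:main} and~\ref{th:face} then bound the coefficient of $\ln n$ by $2(N+r\ell)/\Delta$.

We use one simple observation. If $P$ is cut out of $[0,1]^N$ by constraints of rank $k$, then $r\le k+1$. This holds because no box constraint on a nonconstant coordinate is tight on a whole face.

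\subsection{Maximum Weighted Matching}

When $M$ users are assigned to $Q\ge M$ channels, we have $N=MQ$, $r\le M+Q+1$ and $\ell\le M$. The coefficient is at most $8MQ/\Delta$. For constant means, \eqref{eq:gkj} gives order $M^4Q\Delta_{\max}/\Delta^2$, and~\cite{KWAS} gives order $M^2Q/\Delta$.

The perfect matching polytope of a general graph $(V,E)$ may have exponentially many odd-cut constraints. On any face, however, the tight degree and odd-cut constraints, restricted to the edges used by the face, are spanned by those of a laminar family of vertex sets~\cite[Sec.~2]{ST}. Such a family has at most $2|V|-1$ members, so $r\le2|V|$. With $\ell\le|V|/2$, the coefficient is at most $2(|E|+|V|^2)/\Delta$.

\subsection{Shortest Path}

In a directed acyclic graph, the convex hull of the source--destination paths is the unit flow polytope. Its conservation constraints have rank at most $|V|-1$. By Remark~\ref{rem:cost}, the coefficient is at most $2(|E|+|V|L)/\Delta$, where $L$ is the largest number of edges on a path.

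\subsection{Minimum Spanning Tree}

Adjacent vertices of the spanning tree polytope differ by one exchange, so $\ell=1$. The coefficient is at most $4|E|/\Delta$. The order known for i.i.d.\ weights~\cite{matroid} therefore survives under drift.

\section{An Explicit Bound for Every Horizon}\label{sec:fallback}

An existing policy $\pi_0$ can protect LRB at moderate horizons. Replace line~\ref{line:wait} of Algorithm~\ref{alg:lrb} by this rule: if $\Lambda_j>\ln^2t$, run a fresh copy of $\pi_0$ for $(t+1)^2$ slots.

\begin{theorem}\label{th:fallback}
Assume condition (i) of Definition~\ref{def:type}. Suppose that a fresh copy of $\pi_0$, started after any history, has conditional regret at most $A\ln h$ over $h$ slots, for all $h\ge2$. Then the modified policy satisfies
\[
\R_n\le3A\ln n+a_{\max}L(\ln^2n+2)\quad\text{for all }n\ge2 .
\]
If the environment also has type $(\cN,\eta)$, then \eqref{eq:main} still holds, with $K$ depending on $A$ as well.
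\end{theorem}

\begin{IEEEproof}
The stages started by slot $n$ occupy at most $\ln^2n$ slots. Certified plays cost at most $2L$, since that part of Lemma~\ref{lem:outside} uses only (i).

Successive runs of $\pi_0$ have lengths satisfying $h_{k+1}>h_k^2$. Among the runs started by slot $n$, all but the last have $h_k\le n$. Hence $\sum_k\ln\min\{h_k,n\}\le3\ln n$, which proves the first bound.

For the second claim, the analysis of the stages is unchanged, so it suffices to show that the runs of $\pi_0$ cost $O(1)$. Consider the first slot $t$ after stage $j-1$ at which no arm is certified. A run precedes stage $j$ exactly when $\ln^2t<\Lambda_j$, and this event is known at that slot. Every such run has $\ln h=O(j^2)$, so together they have conditional regret $O(Aj^2)$.

The event also implies $\min_bW_{a^*b}<\beta_t=O(j^2)$. If $J\le\sqrt j$, this minimum is instead at least
\[
\sum_{\sqrt j<i<j}\frac{i^2}{2m_i}-O(j^2),
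\]
which has order $j^3/\ln j$. For large $j$ the event therefore forces $J>\sqrt j$. By Lemma~\ref{lem:stage}, $\sum_jj^2\Pr\{J>\sqrt j\}=O(1)$.
\end{IEEEproof}

For i.i.d.\ variables, $\pi_0$ can be LLR or the policy of~\cite{KWAS}. This yields one policy with both an explicit finite-time bound and the optimal coefficient.

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal coefficient of logarithmic regret for bandits with linear rewards when the variables are dependent and their law changes over time. As long as one arm stays best, the hardest way to move within a convex set of laws is to remain at its worst point. A single randomized policy attains this value for every such set, and no deterministic policy does so in general.

Several questions remain open. We do not know whether Theorem~\ref{th:main} can be achieved with polynomial storage and computation, even for bipartite matchings, or how small the lower-order term can be made. It would also be useful to find the exact price of allowing the best arm to change a few times.

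\end{document}
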